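# Can a model tell noise from ignorance?

Claude

*Autonomous unpublished manuscript*

## A near-linear label lower bound for linear classification under a worst-case known input distribution

### Abstract

Epistemic calibration, as introduced by Hoarau, checks a second-order predictor against label frequencies. We ask how many labels are needed to calibrate it against the true class probability. We assume that the truth is a logistic model in dimension $d$, that the input distribution is known exactly, and that examples are i.i.d. with one label each.

For Gaussian inputs, order $\sqrt d$ labels distinguish a noiseless linear classifier from fair coin flips. We construct a bounded isotropic input distribution on which this takes $\Omega(d/\log d)$ labels, which is within a logarithmic factor of the cost of learning. That construction places no bound on the weights. For every $\eta>0$, a second construction on $\{-1,1\}^d$ requires $d^{1-\eta}$ labels and uses integer weights at most $d^{C(\eta)}$.

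As a consequence, for the worst known input distribution and unrestricted weights, the minimax error of calibrating epistemic variance against the ground truth from $n$ labels is $\min\{1,d/n\}$ up to logarithmic factors.

## 1 Introduction

A classifier that answers $1/2$ may be in one of two situations. The label may be a coin flip, so that no further data will help. It may instead be fixed by a rule that the classifier has not yet learned. Ensembles and Bayesian models try to separate these cases by reporting a distribution over class probabilities, whose variance is read as epistemic uncertainty.

Hoarau [1] proposes a calibration criterion for this variance. For tractability, the criterion replaces the true class probability by its average over inputs that receive the same report. Jiménez et al. [2] argue that current methods fail to capture the distance to the true probability. We study what it costs to capture that distance. Earlier work falls into four groups.

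*Repeated labels* give direct access to the spread of the true probability. Two or more independent labels per input allow it to be calibrated without a model [3, 4, 5]. Many outcomes, however, are observed only once.

*Model-free impossibility results* show that single labels cannot separate coin flips from an arbitrary deterministic rule [4, 6]. They hide the rule in an unrestricted function class, so they do not apply to a correctly specified linear model.

*Sublinear tests* show that a linear model can help considerably. Under Gaussian inputs, about $\sqrt d$ labels are necessary and sufficient to detect a linear classifier or estimate its accuracy [7, 8], whereas learning it takes order $d$. Related results cover rotation-invariant inputs [9] and generalized linear models with Gaussian or independent components [10].

*Distribution-free lower bounds* for halfspaces are linear or nearly linear in $d$ [11, 12, 13], as is the bound of [8] for an unknown, unrestricted covariance. In these results the tester does not know the input distribution. To our knowledge, the best previous lower bound for separating a noiseless halfspace from coin flips under a *known* distribution is of order $\sqrt d$.

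This leaves open whether a correct model and unlimited unlabeled data always make it much cheaper to know one's error than to remove it. We show that they do not:

- For an explicit bounded isotropic distribution, separating a noiseless halfspace with unrestricted weights from coin flips takes $\Omega(d/\log d)$ i.i.d. labels (Theorem 1).
- For every $\eta>0$, there is a distribution on the Boolean cube on which it takes $d^{1-\eta}$ labels, even with integer weights at most $d^{C(\eta)}$ (Theorem 2).
- For well-specified logistic models with unrestricted weights and a worst-case known distribution, we determine the minimax ground-truth calibration error up to logarithmic factors. On the distribution of Theorem 1, up to order $d/\log d$ labels give only a vanishing improvement over ignoring the data (Theorem 3).

Section 2 defines the calibration and testing problems. Section 3 states the results, Section 4 gives the constructions, and Section 5 discusses their limits. Proofs are in Appendix A.

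## 2 Calibration & Ground Truth

### 2.1 Calibration against the true probability

Let $X\sim\mu$ take values in $\mathbb R^d$, let $Y\in\{0,1\}$, and write $p(x)=P(Y=1\mid X=x)$. A second-order predictor $\Pi$ assigns to each input a distribution $\Pi(x)$ on $[0,1]$, with mean $\Delta(x)$ and variance $EU(x)$.

In [1], $\Pi$ is *epistemically calibrated* if $\mathbb E[p(X)\mid\Pi(X)]=\Delta(X)$. A constant predictor with the correct mean satisfies this whatever variance it reports. To compare the variance with the actual error, we use the second-moment condition underlying [3, 4, 5].

**Definition 1 (Ground-truth calibration error).**
$$
\mathrm{GCE}(\Pi):=\mathbb E_X\Big|\,\mathbb E\big[(p(X)-\Delta(X))^2\mid\Pi(X)\big]-EU(X)\Big|.
$$

A predictor can have zero GCE without being accurate, provided it reports how inaccurate it is. We consider logistic truths
$$
p_\theta(x)=\big(1+e^{-\langle\theta,x\rangle}\big)^{-1}.
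$$

**Definition 2 (Minimax calibration error).** For $\Theta\subseteq\mathbb R^d$, let
$$
\mathcal R_n(\mu,\Theta):=\inf_{\widehat\Pi}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\,\mathrm{GCE}(\widehat\Pi).
$$
The infimum is over all randomized procedures that know $\mu$, receive $n$ i.i.d. labeled examples, and output a second-order predictor. Computation is unrestricted.

### 2.2 Noise or ignorance

Let $\pi$ be a finitely supported prior on weight vectors, with $\langle\theta,X\rangle\neq0$ almost surely. We compare two laws for $n$ examples whose inputs are i.i.d. from $\mu$:

- Under $P_0^n$, the labels are independent fair coins. This is the logistic model with $\theta=0$.
- Under $P_\pi^n$, one vector $\theta\sim\pi$ is drawn, and every label is $\mathbf 1\{\langle\theta,X\rangle>0\}$. This is a limit of logistic models.

For a classifier that predicts $1/2$, all uncertainty is aleatoric in the first case and epistemic in the second. Distinguishing the two is also called refutation [14]. The two error probabilities of any test sum to at least $1-\mathrm{TV}(P_0^n,P_\pi^n)$.

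The standard positive result, essentially the argument of [7, 8], is the following.

**Proposition 1.** *Suppose that $\mu$ is known and has finite second moments. Suppose also that every candidate $\theta$ satisfies $\mathbb E\langle\theta,X\rangle^2\le\rho^2(\mathbb E|\langle\theta,X\rangle|)^2$ for a known $\rho$. Then $O(\rho^2\sqrt d)$ labels distinguish the two cases with error probability at most $1/10$.*

Gaussian inputs have $\rho^2=\pi/2$. A hard instance must therefore have scores that vary over many scales.

## 3 Hidden Linear Classifiers

### 3.1 An impossibility theorem

**Theorem 1.** *For every $d\ge6$, there are an explicit finitely supported distribution $\mu$ on $\mathbb R^d$ and a prior $\pi$ such that*
$$
\mathbb EX=0,\qquad \mathbb EXX^\top=I_d,\qquad \|X\|\le6\sqrt d,
$$
*and*
$$
\mathrm{TV}(P_0^n,P_\pi^n)\le\frac{5n}{d}\qquad\text{for all } n\le\frac{d}{18\log_2d}.
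$$

Halfspaces have VC dimension $d$, so $O(d)$ labels solve this testing problem under every distribution. Theorem 1 is therefore tight up to one logarithmic factor. It also shows that the Bayes errors $0$ and $1/2$ cannot be told apart in this range.

The weights in Theorem 1 span an exponentially large range. Most of the hardness survives with polynomial weights and Boolean inputs.

**Theorem 2.** *For every $\eta>0$ there is a constant $C$ with the following property. For all large $d$, there are a distribution $\mu$ on $\{-1,1\}^d$ and a prior $\pi$ on integer vectors with $\|\theta\|_\infty\le d^C$ and $|\langle\theta,X\rangle|\ge1$, such that*
$$
\max_{n\le d^{1-\eta}}\mathrm{TV}(P_0^n,P_\pi^n)\longrightarrow0\qquad(d\to\infty).
$$

### 3.2 The minimax calibration error

A constant predictor with mean $1/2$ and variance $1/8$ has GCE at most $1/8$ for every truth. The next theorem shows that this data-free answer can be asymptotically optimal.

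**Theorem 3.**

**(a)** *For the distribution of Theorem 1 and $n+1\le d/(18\log_2d)$,*
$$
\frac18-\frac{4(n+1)}d\le\mathcal R_n(\mu,\mathbb R^d)\le\frac18.
$$

**(b)** *For every $\eta>0$, there are a constant $C$ and distributions $\mu$ on $\{-1,1\}^d$ such that, uniformly over $n\le d^{1-\eta}$,*
$$
\mathcal R_n\big(\mu,[-d^C,d^C]^d\big)=\tfrac18-o(1).
$$

**(c)** *There are absolute constants $c,C>0$ such that, for all large $d$ and all $n\ge1$,*
$$
c\min\Big\{1,\frac{d}{n\log d}\Big\}\le\sup_\mu\mathcal R_n(\mu,\mathbb R^d)\le C\min\Big\{1,\frac dn\log\Big(2+\frac nd\Big)\Big\}.
$$

The upper bound in (c) is attained by learning $p$ with least squares and reporting zero epistemic uncertainty. In the worst case, no other strategy improves on this by more than logarithmic factors.

The contrast with [1] is visible on the distribution of Theorem 1. It is symmetric under $x\mapsto-x$, so $\mathbb Ep_\theta(X)=1/2$ for every $\theta$. Every constant predictor with mean $1/2$ is therefore perfectly epistemically calibrated in the sense of [1]. Its true squared error can still lie anywhere in $[0,1/4)$.

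## 4 Constructions

### 4.1 Labels read through a hidden pointer

Both constructions have the same form. An input is a known function of a uniform *position* $A$ in a set of size $L$ and an independent vector $\varepsilon$ of uniform signs.

The hidden rule consists of a random *pointer* $\kappa$, which assigns a coordinate $\kappa(a)$ to each position, and independent uniform signs $s_a$. The label is given by
$$
2Y-1=s_A\,\varepsilon_{\kappa(A)}. \tag{1}
$$
Two such rules can be correlated only through positions where their pointers agree. The second-moment method [15] makes this quantitative.

**Lemma 1.** *Let $\kappa'$ be an independent copy of $\kappa$, and let $I=|\{a:\kappa(a)=\kappa'(a)\}|$. For $n$ examples labeled by (1),*
$$
4\,\mathrm{TV}(P_0^n,P_\pi^n)^2\le\mathbb E\exp\Big(\frac{n^2I}{2L^2}\Big)-1.
$$

We thus need pointers that rarely agree, yet can be implemented by halfspaces in dimension close to $L$. The obvious implementation gives each position its own block of coordinates. With $m$ possible targets per position, it costs $Lm$ dimensions. Our constructions let different positions share coordinates.

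### 4.2 Increasing pointers

For $0\le a<L$ and $0\le i<D$, define
$$
x_i(a,\varepsilon)=\varepsilon_i\,16^{-(i-3a)^2/6}. \tag{2}
$$
The input is a bump centered at coordinate $3a$, with random signs.

**Lemma 2.** *For every strictly increasing $\kappa:\{0,\dots,L-1\}\to\{0,\dots,D-1\}$ and all signs $s_a$, there is $\theta\in\mathbb R^D$ such that*
$$
\operatorname{sign}\langle\theta,x(a,\varepsilon)\rangle=s_a\varepsilon_{\kappa(a)}\qquad\text{for all }a,\varepsilon.
$$

The proof uses the classical Newton-polygon device of making one monomial dominate the others. With $D=3L$, the lemma gives a typical position order $L$ possible targets, at a cost of only three dimensions per position.

Shifting the whole pointer by one random offset would not be enough, because a test could try every offset. The pointer must stay unpredictable at every scale. Such paths were introduced by Benjamini, Pemantle and Peres [16], and were used for detection lower bounds by Arias-Castro et al. [17]. The next lemma is a finite version of the multiscale construction of Häggström and Mossel [18], with a random starting point.

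**Lemma 3.** *Let $L=2^J$ with $J\ge1$. There is a random strictly increasing pointer with values in $\{0,\dots,3L-1\}$ such that*
$$
\mathbb E(1+t)^I\le1+\frac{t}{1-4J^2t}\qquad\text{for }0\le t<\frac1{4J^2}.
$$

Lemmas 1–3 together give Theorem 1.

**Remark.** The sharing in Lemma 2 is essentially optimal. Let $H$ be an $m\times m$ Hadamard matrix, and take $\kappa(a)=a+\xi$ and $s_a=H_{\alpha a}$. Restrict to inputs with $\varepsilon_{a+v}=H_{v\beta}$ for $0\le v<m$. The sign in row $(\alpha,\xi)$ and column $(a,\beta)$ is then $H_{\alpha a}H_{\xi\beta}$. Hence $H\otimes H$ has sign-rank at most $2m-1$, while Forster's theorem [19] gives the lower bound $m$. We make no priority claim for this observation.

### 4.3 Are exponential weights to blame?

For Theorem 2 we replace the line by a product of high-dimensional grids. Fix integers $R,J\ge2$, let $k$ be large, and put $Q=\{0,\dots,R-1\}^k$. Following Behrend [20], we use lattice points on a sphere. We also require them to be well separated.

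**Lemma 4.** *For all large $k$, there is $S\subseteq Q$ with $|S|\ge(R/6)^k$ whose elements have equal Euclidean norm and satisfy $\|v-v'\|^2\ge k$ whenever $v\ne v'$.*

Positions are sequences $a=(a_1,\dots,a_J)\in Q^J$, so $L=R^{kJ}$. Coordinates are indexed by $(\{0,\dots,2R-1\}^k)^J$, so there are $D=(2R)^{kJ}$ of them. Set
$$
x_i(a,\varepsilon)=\varepsilon_i\,\mathbf 1\{i-a\in S^J\}. \tag{3}
$$

Attach an independent uniform element of $S$ to every prefix in $Q^0\cup\dots\cup Q^{J-1}$. Write $\xi_j(a)$ for the element attached to $(a_1,\dots,a_{j-1})$, and define
$$
\kappa(a)=\big(a_1+\xi_1(a),\dots,a_J+\xi_J(a)\big). \tag{4}
$$

**Lemma 5.** *For inputs (3) and every pointer (4), rule (1) is computed by a halfspace with nonzero scores and integer weights of magnitude at most $L^{(8R^2+1)^J}$.*

The separation in Lemma 4 is what keeps the weights polynomial. At each level, the gap between the best and second-best coordinate is a constant fraction of the whole range of that level.

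## 5 Discussion & Conclusion

Calibrating epistemic uncertainty against the true probability can be almost as expensive as learning that probability. This holds even with a correctly specified logistic model and a known, bounded, isotropic input distribution. A general procedure that uses polynomially fewer labels than learning must therefore rely on something more, such as repeated labels or a condition on the scores like that of Proposition 1. This supports the retreat to conditional averages in [1], and also limits what those averages can certify.

Our bounds concern worst-case input distributions and passively sampled labels. They do not apply to a learner that chooses which inputs to label, and they do not assert hardness for bounded weights. One logarithmic factor also remains. We do not know whether some known distribution requires $\Omega(d)$ labels, or whether $o(d)$ always suffice.

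## A Proofs

Throughout, $\bar Y=2Y-1$.

### Proposition 1

*Proof.* Whiten $X$ on the span of its support, and let $v=\mathbb E[\bar YX]$. Under coin flips, $v=0$. Under a halfspace,
$$
\|v\|\ge\frac{\langle v,\theta\rangle}{\|\theta\|}=\frac{\mathbb E|\langle\theta,X\rangle|}{(\mathbb E\langle\theta,X\rangle^2)^{1/2}}\ge\frac1\rho.
$$
The U-statistic $\binom n2^{-1}\sum_{i<j}\bar Y_i\bar Y_j\langle X_i,X_j\rangle$ has mean $\|v\|^2$. Its variance is at most $4\|v\|^2/n+2d/(n(n-1))$. Threshold it at $1/(2\rho^2)$ and apply Chebyshev's inequality. ∎

### Lemma 1

*Proof.* Revealing $Z=(A,\varepsilon)$ in place of the input can only increase total variation. Write $h(Z)=s_A\varepsilon_{\kappa(A)}$. The likelihood ratio with respect to coin flips is
$$
\mathcal L=\mathbb E_h\prod_{j=1}^n\big(1+\bar Y_jh(Z_j)\big).
$$
For an independent copy $h'$ of $h$, we have $\mathbb E_0\mathcal L^2=\mathbb E(1+r)^n$, where
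$$
r=\mathbb E_Z[h(Z)h'(Z)]=\frac1L\sum_{a:\,\kappa(a)=\kappa'(a)}s_as'_a.
$$
Since $r\ge-1$, we have $(1+r)^n\le e^{nr}$. Averaging over the signs gives
$$
\mathbb E_0\mathcal L^2\le\mathbb E\cosh(n/L)^I\le\mathbb E\exp\big(n^2I/(2L^2)\big).
$$
Finally, $4\,\mathrm{TV}^2=(\mathbb E_0|\mathcal L-1|)^2\le\mathbb E_0\mathcal L^2-1$. ∎

### Lemma 2

*Proof.* Define $w_0=0$ and
$$
w_b-w_{b-1}=\big(b-\tfrac12\big)\big(\kappa(b)-\kappa(b-1)\big).
$$
Set $\theta_{\kappa(b)}=s_b\,16^{\kappa(b)^2/6-w_b}$, and set all other weights to zero. Expanding the square in (2) gives
$$
\langle\theta,x(a,\varepsilon)\rangle=16^{-3a^2/2}\sum_{b=0}^{L-1}s_b\varepsilon_{\kappa(b)}16^{e_b},\qquad e_b=a\kappa(b)-w_b.
$$
The increments of the exponent are
$$
e_b-e_{b-1}=\big(a-b+\tfrac12\big)\big(\kappa(b)-\kappa(b-1)\big).
$$
They are at least $1/2$ for $b\le a$, and at most $-1/2$ for $b>a$. Hence $16^{e_b}\le4^{-|a-b|}16^{e_a}$. The terms with $b\ne a$ have total magnitude at most $\frac23\,16^{e_a}$, so the term $b=a$ determines the sign. ∎

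### Lemma 3

*Proof.* Take independent uniform variables on $[0,1)$: one variable $U_*$, and one variable $U_{j,l}$ for each $0\le j<J$ and $0\le l<L/2^j$. Define
$$
\varphi(a)=LU_*+\sum_{b=0}^{a-1}\Big(1+\frac1J\sum_{j=0}^{J-1}U_{j,\lfloor b/2^j\rfloor}\Big),\qquad\kappa(a)=\lfloor\varphi(a)\rfloor.
$$
The increments of $\varphi$ lie in $[1,2)$. Thus $\kappa$ is strictly increasing and $0\le\kappa<3L$. The variable $U_*$ ensures that $P(\kappa(a)=v)\le1/L$ for all $a$ and $v$.

Fix $a<a'$ and put $g=a'-a$. Let $j$ be the largest integer with $2^{j+1}\le g+1$. Then $0\le j<J$ and $2^j>g/4$. The set $\{a,\dots,a'-1\}$ contains a complete block $\{l2^j,\dots,(l+1)2^j-1\}$.

The variable $U_{j,l}$ does not affect $\varphi(0),\dots,\varphi(a)$. It enters $\varphi(a')$ with coefficient $2^j/J$. Conditioning on all the other variables therefore gives
$$
P\big(\kappa(a')=v\mid\kappa(0),\dots,\kappa(a)\big)\le\frac J{2^j}\le\frac{4J}g.
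$$

Now condition on the independent copy $\kappa'$ and apply this bound successively. For $a_1<\dots<a_r$,
$$
P\big(\kappa(a_i)=\kappa'(a_i)\text{ for all }i\big)\le\frac1L\prod_{i=2}^r\frac{4J}{a_i-a_{i-1}}.
$$
Sum over the first position and over the gaps. Since $\sum_{g=1}^{L-1}1/g\le J$, we obtain
$$
\mathbb E\binom Ir\le(4J^2)^{r-1}\qquad(r\ge1).
$$
The claim follows from $(1+t)^I=\sum_{r\ge0}\binom Irt^r$. ∎

### Theorem 1

*Proof.* Choose $L=2^J$ with $3L\le d<6L$. Use the inputs (2) with $D=3L$, the pointer of Lemma 3, and the weights of Lemma 2. Fill the remaining $d-3L$ coordinates with independent uniform signs, and give them weight zero.

*The input distribution.* The random signs make the mean zero and the covariance diagonal. For $i<3L$, the position $a=\lfloor i/3\rfloor$ satisfies $|i-3a|\le2$. Hence
$$
\mathbb EX_i^2\ge16^{-4/3}/L\ge1/(41L).
$$
Rescale each coordinate to unit variance, and rescale its weight inversely. The scores are unchanged, the covariance becomes $I_d$, and
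$$
\|X\|^2\le41L\sum_{u\in\mathbb Z}16^{-u^2/3}+d\le82L+d\le36d.
$$

*Indistinguishability.* If $n\le d/(18\log_2d)$, then $n\le L/(3J)$. Put $t=e^{n^2/(2L^2)}-1$. Then $t\le n^2/L^2$, so $4J^2t\le4/9$. Lemmas 1 and 3 give
$$
4\,\mathrm{TV}^2\le\frac95\,\frac{n^2}{L^2}.
$$
Since $L>d/6$, it follows that $\mathrm{TV}\le5n/d$. ∎

### Lemma 4

*Proof.* The squared norm takes at most $kR^2$ values on $Q$. Some sphere therefore contains at least $R^k/(kR^2)$ points of $Q$.

The number of $u\in\mathbb Z^k$ with $\|u\|^2\le k$ is at most
$$
e^k\Big(\sum_{z\in\mathbb Z}e^{-z^2}\Big)^k\le5^k.
$$
Select points of the sphere greedily, each time deleting all points within squared distance $k$. This yields at least $R^k/(kR^25^k)$ points, which is at least $(R/6)^k$ for large $k$. ∎

### Lemma 5

*Proof.* Write $\kappa_j(a)=a_j+\xi_j(a)$. If $a$ and $b$ first differ at level $j$, then $\xi_l(a)=\xi_l(b)$ for all $l\le j$. In particular $\kappa_j(a)\ne\kappa_j(b)$, so $\kappa$ is injective.

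Put $\Lambda=8R^2+1$ and $M=R^{4J}$, so that $M^{k/4}=L$. Define
$$
W(b)=\sum_{j=1}^J\Lambda^{J-j}\langle\xi_j(b),\kappa_j(b)\rangle,\qquad\theta_{\kappa(b)}=s_bM^{W(b)},
$$
and set all other weights to zero. Each inner product is an integer in $[0,2kR^2]$. Thus $0\le W(b)\le k\Lambda^J/4$, and the weights are integers of magnitude at most $L^{\Lambda^J}$.

Fix an input at position $a$. Its coordinate $\kappa(a)$ is nonzero. Suppose that its coordinate $\kappa(b)$ is also nonzero for some $b\ne a$. Let $j$ be the first level at which $a$ and $b$ differ, and write $\xi=\xi_j(a)=\xi_j(b)$. By (3), $\kappa_j(b)=a_j+v$ for some $v\in S$, and $v\ne\xi$ because $\kappa_j(b)\ne\kappa_j(a)$.

We compare $W(a)$ and $W(b)$ level by level.

- Levels before $j$ contribute equally.
- Since $\|v\|=\|\xi\|$, level $j$ contributes to $W(a)-W(b)$ the amount
$$
\Lambda^{J-j}\langle\xi,\xi-v\rangle=\tfrac12\Lambda^{J-j}\|\xi-v\|^2\ge\Lambda^{J-j}k/2.
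$$
- Later levels reduce the difference by at most $2kR^2\Lambda^{J-j}/(\Lambda-1)=\Lambda^{J-j}k/4$.

Therefore $W(a)-W(b)\ge k/4$, and $|\theta_{\kappa(a)}|\ge L\,|\theta_{\kappa(b)}|$. There are at most $L-1$ competing terms. The score is thus nonzero and has sign $s_a\varepsilon_{\kappa(a)}$. ∎

### Theorem 2

*Proof.* Assume $\eta<1$, and fix $R$ and $J$ such that
$$
\frac{\log6}{\log(2R)}+\frac1{2J}\le\frac\eta2.
$$
Let $k$ be the largest integer with $2D\le d$. Then $D\ge d/(2(2R)^J)$.

*Boolean inputs.* Replace each coordinate $x_i$ of (3) by the pair $(x_i,x_i)$ if $x_i\ne0$, and by $(1,-1)$ otherwise. Give both new coordinates the weight $\theta_i$, which doubles every score. Pad with coordinates equal to $1$ and of weight zero. By Lemma 5, the weights are integers of magnitude at most $d^C$ with $C=(8R^2+1)^J$, and all scores are nonzero integers.

*Agreement of two pointers.* Put $K=R^k$ and $m=|S|$. Two pointers agree at $a$ exactly when they attach the same element of $S$ to each of the $J$ proper prefixes of $a$.

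Let $I_j$ be the number of agreements in a prefix tree with $j$ levels, so that $I_0=1$ and $I_J=I$. With probability $1/m$, the variable $I_{j+1}$ is a sum of $K$ independent copies of $I_j$. Otherwise it is zero. Hence $u_j=\mathbb E\exp(n^2I_j/(2L^2))-1$ satisfies
$$
u_{j+1}=\frac{(1+u_j)^K-1}{m}.
$$
If $Ku_j\le1$ and $k$ is large, then
$$
u_{j+1}\le\frac{2K}m\,u_j\le2\cdot6^ku_j\le7^ku_j.
$$

Suppose that $n\le n_1:=L\,K^{-1/2}\,7^{-kJ/2}$. Then $u_0\le n^2/L^2\le7^{-kJ}/K$. By induction, $u_j\le7^{-k(J-j)}/K$ for all $j\le J$. Lemma 1 now gives $4\,\mathrm{TV}^2\le1/K$, which tends to zero.

Finally, $L=D\,2^{-kJ}$, $K^{1/2}\le D^{1/(2J)}$ and $2\sqrt7<6$. Therefore, for large $d$,
$$
n_1\ge D^{\,1-1/(2J)-\log6/\log(2R)}\ge D^{1-\eta/2}\ge d^{1-\eta}.\qquad∎
$$

### Theorem 3

*Proof.* Jensen's inequality gives
$$
\mathrm{GCE}(\Pi)\ge\Big|\mathbb E_X\big[(p(X)-\Delta(X))^2-EU(X)\big]\Big|. \tag{5}
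$$

*Passing from halfspaces to logistic models.* Changing $p$ by at most $\delta$ in supremum norm changes the GCE by at most $2\delta$. It changes the law of the training sample by at most $n\delta$ in total variation. The GCE is at most one, so its expectation changes by at most $(n+2)\delta$.

A logistic model whose scores have magnitude at least $t$ is within $e^{-t}$ of the corresponding noiseless rule. In (a) and (c), we scale the finitely many weight vectors so that $t\to\infty$. In (b), we multiply them by $d$, which gives $t\ge d$ and increases $C$ by one. It therefore suffices to prove the lower bounds with noiseless alternatives.

Fix a procedure. Let $\mathcal R$ be its largest expected GCE over coin flips and these alternatives. Subscripts $0$ and $1$ refer to coin flips and to the mixture of alternatives.

**Parts (a) and (b).** Draw one more example $(X',Y')$, and put
$$
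V=(Y'-\Delta(X'))^2-EU(X')\in[-1/4,1].
$$
Given the truth and the trained predictor, the mean of $V$ is
$$
\mathbb E_X\big[(p-\Delta)^2-EU\big]+\mathbb E_X[p(1-p)].
$$
The last term is $1/4$ for coin flips and $0$ for a noiseless rule. By (5), $|\mathbb E_0V-1/4|\le\mathcal R$ and $|\mathbb E_1V|\le\mathcal R$. Hence
$$
\frac14\le2\mathcal R+\frac54\,\mathrm{TV}(P_0^{n+1},P_\pi^{n+1}).
$$
Theorem 1 gives the lower bound in (a). Theorem 2, applied with $\eta/2$, gives the lower bound in (b).

For the upper bounds, always report the uniform distribution on $\{1/2\pm1/\sqrt8\}$. Its GCE is $|\mathbb E(p-1/2)^2-1/8|\le1/8$.

**Lower bound in (c).** Let $\mu$ be the distribution of Theorem 1, and put
$$
n_0=\Big\lfloor\frac d{18\log_2d}\Big\rfloor,\qquad q=\min\Big\{1,\frac{n_0}{100n}\Big\}.
$$
Use the input distribution $q\mu+(1-q)\delta_0$. Every logistic model has $p(0)=1/2$, so examples at the origin carry no information. The noiseless alternatives keep this value at the origin.

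Adjoin to the training sample one example $(X',Y')$ with $X'\sim\mu$. By Markov's inequality, fewer than $n_0$ training inputs are nonzero with probability at least $99/100$. Condition on which inputs are nonzero and apply Theorem 1. For large $d$, the total variation $\tau$ between the two laws of the extended sample satisfies
$$
\tau\le\frac1{100}+\frac{5n_0}d\le\frac1{18}.
$$

Define the following functions of the trained predictor:
$$
G=\mathbb E_X\big[(\tfrac12-\Delta(X))^2-EU(X)\big],\qquad B=\mathbf 1\{G\ge-q/8\}.
$$
Under coin flips, (5) gives $\mathrm{GCE}\ge|G|$. Thus
$$
\mathcal R\ge\frac q8\,P_0(B=0).
$$
Under a noiseless alternative, expanding $(p-\Delta)^2$ around $1/2$ in (5) gives
$$
\mathrm{GCE}\ge\Big|G+\frac q4-q\,\mathbb E_{X',Y'}\big[\bar Y'(\Delta(X')-\tfrac12)\big]\Big|.
$$
Multiplying by $B$ and averaging yields
$$
\mathcal R\ge\frac q8\,P_1(B=1)-q\,\mathbb E_1\big[B\,\bar Y'(\Delta(X')-\tfrac12)\big].
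$$
The last random variable lies in $[-1/2,1/2]$ and has mean zero under coin flips. Its mean under the mixture is therefore at most $\tau$. Adding the two bounds on $\mathcal R$ gives
$$
2\mathcal R\ge\frac q8(1-\tau)-q\tau\ge\frac q{16}.
$$
So $\mathcal R\ge q/32$, which is the required lower bound.

**Upper bound in (c).** We use a standard least-squares bound [21, Theorems 9.4 and 11.4]. Suppose that a class of $[0,1]$-valued functions has pseudo-dimension at most $d$ and contains the regression function $p$. For $n\ge d$, any member $\widehat p$ whose empirical squared loss is within $1/n$ of the infimum satisfies
$$
\mathbb E\,(\widehat p(X)-p(X))^2\le C\,\frac dn\log\frac{en}d.
$$
The class $\{p_\theta:\theta\in\mathbb R^d\}$ has pseudo-dimension at most $d$, because it is a monotone transform of a $d$-dimensional linear space. Report the point mass at $\widehat p(x)$. Then $EU=0$, and the GCE equals $\mathbb E_X(\widehat p-p)^2$. For $n<d$, the trivial bound $\mathrm{GCE}\le1$ suffices. ∎
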